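\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\graph}{gph}
\DeclareMathOperator{\inte}{int}
\newcommand{\Solw}{\operatorname{Sol^w}(K,f)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ot}{\mathcal{O}_2}

\begin{document}

\title{Product structure of the domains of set-valued mappings having open
inverse images: Application to vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the weak Pareto solution set of a quasi-convex vector optimization
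problem can be embedded in $\R^n$. We prove that its complement is always
diffeomorphic to the complement of an explicit closed cone. No boundedness,
smoothness or strictness is assumed. The manifolds that occur as such
complements are exactly the products $U\times\R$ with $U$ open in the sphere
$\Sp^{n-1}$. In particular, a solution set in $\R^3$ is never a knotted line,
and a nonempty bounded solution set is cellular. We also show that, in the
absence of lines, the solution set has the same cohomology with compact
supports as the set of weights whose max-scalarization has a nonempty bounded
solution set, and that every open subset of the simplex is such a set of
weights. These results rest on a product theorem for the domains of a class of
set-valued mappings.
\end{abstract}

\noindent\textbf{Keywords} Set-valued mapping $\cdot$ vector optimization
$\cdot$ quasi-convex function $\cdot$ recession cone $\cdot$ scalarization
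$\cdot$ cellular set

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C31
$\cdot$ 54C60 $\cdot$ 57N60

\section{Introduction}

The topology of solution sets is a classical subject in vector optimization.
Following the work of Naccache \cite{Naccache} on the convex case, Warburton
\cite{Warburton} proved that the weak Pareto solution set of a continuous
quasi-convex problem over a compact convex set is connected. Under stronger
assumptions, Luc \cite{Luc} and Benoist \cite{Benoist} obtained contractibility
results for efficient sets. Hamada et al.\ \cite{Hamada} showed that the Pareto
set of a smooth strongly convex problem is diffeomorphic to a simplex, provided
that a rank condition holds.

For unbounded data, the known results mainly concern existence, boundedness and
connectedness. The first two were studied through recession directions by Deng
\cite{Deng}, Flores-Baz\'an \cite{FB}, and Flores-Baz\'an and Vera \cite{FBV}.
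Hieu \cite{Hieu} recently proved connectedness for convex polynomial problems.
A quasi-convex problem can have a disconnected solution set. Hoa et al.\
\cite{Hoa} and Hieu, K\"obis, K\"obis and Schm\"olling \cite[Theorem~6.1]{HKKS}
gave conditions under which all the components are then unbounded. The
conditions in \cite{HKKS} involve the solution mapping $\Theta_2$ of the
max-scalarization and the set $\Ot$ of weights at which $\Theta_2$ has a
nonempty bounded value.

The last results say that a solution set can fall apart only at infinity. This
suggests the question of the present paper. \emph{Is the way in which the
solution set lies in the surrounding space also decided at infinity, and how
much of it is recorded by $\Ot$?} For example, can the solution set be a knotted
line in $\R^3$? Connectedness, contractibility and homology cannot settle this,
since they do not distinguish a knotted line from a straight one. We have not
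found the question in the literature.

In the first part, we consider a set-valued mapping $P$ having open inverse
images, whose value $P(x)$ can only grow when $x$ moves straight away from a
point of $P(x)$. Theorem~\ref{thm:product} shows that the domain of $P$ is
diffeomorphic to the product of an open subset of a sphere with a line.

In the second part, $P(x)$ is the set of feasible points that strictly dominate
$x$. Our main result, Theorem~\ref{thm:main}, states that the complement of the
weak Pareto solution set of any lower semi-continuous quasi-convex problem is
diffeomorphic to the complement of a cone, which is built from the recession
cones of the level sets. For semi-strictly quasi-convex objectives, the
complement is also a product inside every ball (Theorem~\ref{thm:local}). This
excludes knots in $\R^3$, globally and locally. It also strengthens the
conclusion of Warburton's theorem from connectedness to cellularity
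(Corollary~\ref{cor:cell}).

We then return to $\Theta_2$. By Theorem~\ref{thm:weights}, if no value of
$\Theta_2$ contains a line, then the solution set and $\Ot$ have the same
cohomology with compact supports. Unboundedness of the components corresponds
to degree zero. In Theorem~\ref{thm:realize}, we construct smooth strictly
quasi-convex problems with a prescribed set $\Ot$. This completes the
classification of the complements of weak Pareto solution sets up to
diffeomorphism (Corollary~\ref{cor:class}).

Section~\ref{sec:pre} collects notation and the facts that we use from topology.
Section~\ref{sec:map} proves the product theorem. Its applications to solution
sets and to the mapping $\Theta_2$ occupy Sections~\ref{sec:vop}
and~\ref{sec:theta}, respectively.

\section{Preliminaries}\label{sec:pre}

For a set-valued mapping $P$, we write $\dom P=\{x:P(x)\neq\emptyset\}$ and
$P^{-1}(y)=\{x:y\in P(x)\}$, and we denote its graph by $\graph P$. Inequalities
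between vectors, strict or not, hold in every coordinate. Smooth means
$C^\infty$.

The recession cone of a nonempty closed convex set $A\subseteq\R^n$ is denoted
by $A^\infty$. A vector $d$ belongs to it if $y+\R_+d\subseteq A$ for one,
equivalently for every, $y\in A$. The set $A$ is bounded if and only if
$A^\infty=\{0\}$; see \cite[Section~8]{Rock}.

We denote by $H^k$ and $H^k_c$ the \v{C}ech cohomology and its version with
compact supports, and by $H_k$ the singular homology. Coefficients are integers.
A tilde indicates reduced groups, with
$\tilde H^{-1}(\emptyset)=\tilde H_{-1}(\emptyset)=\mathbb Z$. The following
facts can be found in \cite[Chapter~6]{Spanier}.
\begin{description}
\item[\rm(T1)] If $E$ is a closed subset of a simplex $\Delta$, then
$H^k_c(\Delta\setminus E)\cong\tilde H^{k-1}(E)$.
\item[\rm(T2)] (Alexander duality) If $Z\subseteq\R^n$ and
$W\subseteq\Sp^{n-1}$ are closed, then
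\[
H^k_c(Z)\cong\tilde H_{n-k-1}(\R^n\setminus Z),\qquad
\tilde H^{k-1}(W)\cong\tilde H_{n-k-1}(\Sp^{n-1}\setminus W).
\]
\item[\rm(T3)] (Vietoris--Begle) A proper continuous surjection between metric
spaces whose fibers are contractible induces isomorphisms of all the groups
$H^k$.
\end{description}

A subset of $\R^n$ is \emph{cellular} if it is the intersection of a sequence of
sets $N_j\subseteq\R^n$, each homeomorphic to a closed $n$-ball, with
$N_{j+1}\subseteq\inte N_j$. Such a set is nonempty, compact and connected. By
the generalized Schoenflies theorem \cite{Brown60}, the compact region bounded
by a smoothly embedded $(n-1)$-sphere in $\R^n$, $n\geq2$, is homeomorphic to a
closed $n$-ball.

The next lemma is a standard use of flows; compare \cite[Chapter~9]{Lee}.

\begin{lemma}\label{lm:collar}
Let $M$ be a smooth manifold with boundary, and let $X$ be a smooth vector field
on $M$ that points strictly outward along $\partial M$. Assume that every
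forward trajectory reaches $\partial M$ in finite time. Then there is a
diffeomorphism $h:\partial M\times[0,\infty)\to M$ such that
$h(\theta,0)=\theta$ and each curve $h(\theta,\cdot)$ runs backwards along a
trajectory of $X$. In particular, the forward trajectories issuing from a
compact set are contained in a compact set.
\end{lemma}

\begin{proof}
Choose a smooth proper function $\rho:M\to[0,\infty)$ and put
$Y=-X/(1+(X\rho)^2)$. Since $Y$ points strictly inward and $|Y\rho|\leq1$, its
trajectories exist for all positive times and do not meet $\partial M$ at a
positive time. Let $h(\theta,\cdot)$ be the trajectory of $Y$ starting at
$\theta\in\partial M$. The mapping $h$ is injective by uniqueness of
trajectories, and surjective by assumption. Its differential is invertible at
$t=0$ by transversality, and the flow carries this property to every $t$. Hence
$h$ is a diffeomorphism. Finally, each compact set lies in a set
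$h(Q\times[0,r])$ with $Q$ compact, and this set contains the forward
$X$-trajectories of its points.
\end{proof}

\section{Set-valued mappings having open inverse images}\label{sec:map}

In this section, $B$ is either $\R^n$ or a nonempty bounded open convex subset
of $\R^n$ with smooth boundary. We consider a mapping $P:B\rightrightarrows B$.
A point $x'\in B$ is said to be obtained from $x\in B$ by a \emph{step} if
\[
x'=x+\tau(x-y)\quad\text{for some } y\in P(x) \text{ and } \tau\geq0.
\]
We assume that
\begin{description}
\item[\rm(P1)] $x\notin P(x)$ for every $x\in B$;
\item[\rm(P2)] $P^{-1}(y)$ is open for every $y\in B$;
\item[\rm(P3)] $P(x)\subseteq P(x')$ whenever $x'$ is obtained from $x$ by a
step.
\end{description}

We use homogeneous coordinates. Put $\hat y=(y,1)\in\R^{n+1}$ and
$\pi(u,s)=u/s$ for $s>0$. Let $\Lambda$ be the closed convex cone whose interior
is $\{s\hat x:x\in B,\ s>0\}$. Then $\overline B=\Lambda\cap\Sp^n$ is a compact
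smooth manifold with boundary. We identify its interior with $B$ through $\pi$
and denote its boundary by $\partial B$. For bounded $B$, these are the usual
closure and boundary. For $B=\R^n$, the boundary is the sphere $\Sp^{n-1}$ of
directions, and $x^k\to\theta\in\partial B$ means that $\|x^k\|\to\infty$ and
$x^k/\|x^k\|\to\theta$.

If $p\in\Lambda$, $y\in B$ and $\varepsilon>0$, then
$p+\varepsilon\hat y\in\inte\Lambda$. We can therefore define
\[
\hat P(p)=\{y\in B:\ y\in P(\pi(p+\varepsilon\hat y))
\text{ for some }\varepsilon>0\},\qquad p\in\Lambda.
\]

\begin{lemma}\label{lm:hom}
The mapping $\hat P$ has the following properties.
\begin{description}
\item[\rm(a)] Each set $\hat P^{-1}(y)$ is open in $\Lambda$, is invariant under
positive scalings, and does not contain $0$.
\item[\rm(b)] $\hat P(p)=P(\pi(p))$ for $p\in\inte\Lambda$.
\item[\rm(c)] Let $y_1,\dots,y_k\in\hat P(p)$ and $c_1,\dots,c_k\geq0$, and
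suppose that $q=p-\sum_jc_j\hat y_j\in\Lambda$. Then
$\hat P(p)\subseteq\hat P(q)$. If $q\in\inte\Lambda$, then $\pi(q)$ is obtained
from $\pi(p)$ by finitely many steps.
\end{description}
\end{lemma}

\begin{proof}
Assertion (a) follows from the definition, (P1) and (P2). For the other
assertions, note that if $p=(u,s)$ and $p-c\hat y$ lie in $\inte\Lambda$, then
\begin{equation}\label{eq:step}
\pi(p-c\hat y)=\pi(p)+\frac{c}{s-c}\,(\pi(p)-y).
\end{equation}
This is a step when $c\geq0$ and $y\in P(\pi(p))$.

In (b), the inclusion $P(\pi(p))\subseteq\hat P(p)$ follows from (P2) by taking
$\varepsilon$ small. Conversely, if $y\in P(\pi(p+\varepsilon\hat y))$, then
$\pi(p)$ is obtained from $\pi(p+\varepsilon\hat y)$ by a step, so
$y\in P(\pi(p))$.

In (c), the points
$p-\sum_{j\leq l}c_j\hat y_j=q+\sum_{j>l}c_j\hat y_j$ belong to $\Lambda$, and
they belong to $\inte\Lambda$ if $q$ does. By induction, it suffices to treat
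$q=p-c\hat y$ with $c>0$ and $y\in\hat P(p)$. Then
$p=q+c\hat y\in\inte\Lambda$, and the last assertion follows from (b) and
\eqref{eq:step}. Let $z\in\hat P(p)$. By (b) and (P2), both $y$ and $z$ belong
to $P(\pi(p+\varepsilon\hat z))$ for small $\varepsilon>0$. The point
$q+\varepsilon\hat z=(p+\varepsilon\hat z)-c\hat y$ lies in $\inte\Lambda$.
Hence \eqref{eq:step} and (P3) give $z\in P(\pi(q+\varepsilon\hat z))$, and so
$z\in\hat P(q)$.
\end{proof}

By Lemma~\ref{lm:hom}(a) and the Lindel\"of property, there are points
$y_1,y_2,\dots$ in $B$ such that the sets $\hat P^{-1}(y_j)$ cover
$\dom\hat P$. We fix them and put
\[
\Omega_k=\bigcup_{j\leq k}\hat P^{-1}(y_j),\qquad M_k=\Omega_k\cap\Sp^n,\qquad
M=\bigcup_kM_k .
\]
The sets $M_k$ and $M$ are open in $\overline B$. We call a vector field $V$ on
$\Omega_k$ \emph{admissible} if
\[
V(p)=-\sum_{j\leq k}\lambda_j(p)\,\hat y_j,
\]
where $(\lambda_j)$ is a smooth partition of unity on $M_k$, extended to be
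constant on rays, and the support of $\lambda_j$ in $M_k$ lies in
$\hat P^{-1}(y_j)$. Admissible fields exist for every $k$.

With $V$ we associate the field $X(p)=V(p)-\langle V(p),p\rangle p$ on $M_k$.
Trajectories of $V$ project radially onto trajectories of $X$, up to an
increasing change of time. An outward normal $\nu$ to $\Lambda$ at a boundary
point $p\neq0$ satisfies $\langle\nu,p\rangle=0$ and
$\langle\nu,\hat y_j\rangle<0$. Thus $X$ points strictly outward along
$\partial M_k$.

\begin{lemma}\label{lm:exit}
Let $V$ be admissible on $\Omega_k$. Every forward trajectory $p(\cdot)$ of $V$
reaches $\Omega_k\cap\partial\Lambda$ in finite time. If $t<t'$ precede this
time, then $\pi(p(t'))$ is obtained from $\pi(p(t))$ by finitely many steps.
\end{lemma}

\begin{proof}
Let $p:[0,t^*)\to\Omega_k\cap\inte\Lambda$ be a maximal forward trajectory in
this open subset of $\R^{n+1}$. Its last coordinate is positive and decreases
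with unit speed, so $t^*<\infty$. For $t<t'$, we have
\begin{equation}\label{eq:int}
p(t')=p(t)-\sum_{j\leq k}\Big(\int_t^{t'}\lambda_j(p(r))\,dr\Big)\hat y_j .
\end{equation}
Put $J(t)=\{j\leq k:y_j\in\hat P(p(t))\}$, which is nonempty. Fix $t_0$. For all
$t$ in an interval around $t_0$, we have $J(t)\supseteq J(t_0)$ by openness. On
a possibly smaller interval, we also have $\lambda_j(p(t))=0$ for
$j\notin J(t_0)$, because $p(t_0)$ lies outside the support of such a
$\lambda_j$. Hence Lemma~\ref{lm:hom}(c) applies to \eqref{eq:int} for any two
times $t<t'$ in this interval. By subdividing a compact time interval, we obtain
the second assertion, and we see that $J(t)$ is non-decreasing.

Consequently, $J(t)$ equals a fixed set $J$ on some interval $[t_1,t^*)$. Since
$V$ is bounded, the limit $q=\lim_{t\to t^*}p(t)\in\Lambda$ exists. By
\eqref{eq:int}, it has the form $q=p(t_1)-\sum_{j\in J}c_j\hat y_j$ with
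$c_j\geq0$. Lemma~\ref{lm:hom}(c) gives $y_j\in\hat P(q)$ for $j\in J$, so
$q\in\Omega_k$. By maximality of the trajectory, $q\in\partial\Lambda$.
\end{proof}

Let $U=\partial M$. By the definition of $\hat P$, a point
$\theta\in\partial B$ belongs to $U$ if and only if $y\in P(x)$ for some
$y\in B$ and some $x$ on the open segment from $y$ to $\theta$. For $B=\R^n$,
this segment is the ray $\{y+t\theta:t>0\}$. By Lemma~\ref{lm:hom}(b), we have
$M=U\cup\dom P$.

\begin{theorem}\label{thm:product}
Assume {\rm(P1)--(P3)}. Then $U\cup\dom P$ is open in $\overline B$, and there
is a diffeomorphism
\[
h:U\times[0,\infty)\to U\cup\dom P
\]
with $h(\theta,0)=\theta$. For $0<t<t'$, the point $h(\theta,t)$ is obtained
from $h(\theta,t')$ by finitely many steps. In particular, $\dom P$ is
diffeomorphic to $U\times\R$.
\end{theorem}

\begin{proof}
Choose compact sets $Q_k\subseteq M_k$ whose interiors in $M$ cover $M$. For
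instance, take the points of $\overline B$ at distance at least $1/k$ from
$\overline B\setminus M_k$. We construct admissible fields $V_k$ on $\Omega_k$,
with associated fields $X_k$, and compact sets $L_k\subseteq M_k$ such that
\begin{description}
\item[\rm(i)] $L_k$ contains $L_{k-1}$ and all forward $X_k$-trajectories
issuing from $Q_k$;
\item[\rm(ii)] $X_{k+1}=X_k$ on $L_k$.
\end{description}
Start with $L_0=\emptyset$ and any admissible $V_1$. Given $V_k$, a set $L_k$
satisfying (i) exists by Lemmas~\ref{lm:exit} and~\ref{lm:collar}. Choose a
smooth function $\chi:\overline B\to[0,1]$ that has compact support in $M_k$ and
equals $1$ on $L_k$, and extend it to be constant on rays. Choose any admissible
field $V'$ on $\Omega_{k+1}$. Then $V_{k+1}=\chi V_k+(1-\chi)V'$ is admissible
on $\Omega_{k+1}$ and satisfies (ii).

For all $l\geq k$, we have $X_l=X_k$ on $L_k\supseteq Q_k$. The sequence $(X_l)$
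is therefore eventually constant near each point of $M$. Its limit $X$ is a
smooth field that points strictly outward along $U$. The forward
$X_k$-trajectory of a point of $Q_k$ stays in $L_k$, where $X=X_k$. It is thus
also the forward $X$-trajectory of that point, and it reaches $U$ in finite
time. Lemma~\ref{lm:collar}, applied to $M$ and $X$, provides $h$. The assertion
about steps follows from Lemma~\ref{lm:exit}.
\end{proof}

\begin{remark}
The use of partitions of unity for mappings having open inverse images goes back
to Browder \cite{Browder}. The passage to an increasing union is in the spirit
of Brown's theorem on monotone unions of cells \cite{Brown61}, and curves along
which all objectives are monotone are basic in Smale's work \cite{Smale}.

An arbitrary smooth selection $y(x)\in P(x)$ would not suffice in the proof. For
$P(x)=\{y\in\R^2:y_2<x_2\}$, the set $U$ is the open upper half-circle. With
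$y(x)=x-(1,e^{-x_2})$, every trajectory of $\dot x=x-y(x)$ tends to the
direction $(1,0)$, which is not in $U$.
\end{remark}

\section{Application to quasi-convex vector optimization}\label{sec:vop}

Let $K\subseteq\R^n$ be nonempty, closed and convex. Let
$f=(f_1,\dots,f_m):K\to\R^m$ have lower semi-continuous and quasi-convex
components. This means that all the level sets
$[f_i\leq\lambda]=\{x\in K:f_i(x)\leq\lambda\}$ are closed and convex. We call
the minimization of $f$ over $K$ a \emph{quasi-convex problem}. Its weak Pareto
solution set is the closed set
\[
\Solw=\{x\in K:\text{ there is no } y\in K \text{ with } f(y)<f(x)\}.
\]
We set $f_i=+\infty$ outside $K$, and we consider the closed cone
\begin{equation}\label{eq:C}
C(K,f)=\bigcap_{y\in K}\ \bigcup_{i=1}^m\ [f_i\leq f_i(y)]^\infty .
\end{equation}
Cones of this kind were used in \cite{FB,FBV} to estimate the asymptotic
directions of the solution set and to prove existence of solutions.

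\subsection{The complement of the solution set}

\begin{theorem}\label{thm:main}
For every quasi-convex problem, $\R^n\setminus\Solw$ is diffeomorphic to
$\R^n\setminus C(K,f)$. More precisely, there is a diffeomorphism
\[
h:\big(\Sp^{n-1}\setminus C(K,f)\big)\times(0,\infty)\to\R^n\setminus\Solw
\]
such that $h(\theta,t)$ tends to infinity in the direction $\theta$ as $t\to0$,
and all the functions $t\mapsto f_i(h(\theta,t))$ are non-increasing.
\end{theorem}

\begin{proof}
Take $B=\R^n$ and
\begin{equation}\label{eq:P}
P(x)=\{y\in K:f(y)<f(x)\}.
\end{equation}
Since $P(x)=K$ for $x\notin K$, we have $\dom P=\R^n\setminus\Solw$. Condition
(P1) is clear. The set $P^{-1}(y)$ is empty for $y\notin K$, and it is the
complement of $\bigcup_i[f_i\leq f_i(y)]$ for $y\in K$. This proves (P2).

Let $x'=x+\tau(x-y)$ be a step. Then $x$ lies on the segment $[y,x']$, so
$f_i(x)\leq\max\{f_i(y),f_i(x')\}$. As $f_i(y)<f_i(x)$, we get
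$f_i(x)\leq f_i(x')$. Thus no objective decreases in a step, which implies (P3).

A direction $\theta$ belongs to $U$ if and only if $f(y)<f(y+t\theta)$ for some
$y\in K$ and $t>0$. A ray from $y$ that leaves the convex set $[f_i\leq f_i(y)]$
never returns to it. Hence, for a given $y$, such a $t$ exists if and only if
$\theta\notin[f_i\leq f_i(y)]^\infty$ for all $i$. Therefore
$U=\Sp^{n-1}\setminus C(K,f)$. Theorem~\ref{thm:product} now provides $h$, and
polar coordinates identify $U\times(0,\infty)$ with $\R^n\setminus C(K,f)$.
\end{proof}

Recall that $f_i$ is \emph{semi-strictly} quasi-convex if, for $x,y\in K$ with
$f_i(y)<f_i(x)$, one has $f_i<f_i(x)$ on the open segment between $x$ and $y$.
Convex functions and linear fractional functions have this property. For such
objectives, there is also a local result.

\begin{theorem}\label{thm:local}
Assume in addition that all $f_i$ are semi-strictly quasi-convex. Let $B$ be a
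bounded open convex set with smooth boundary that meets $K$. Then
$B\setminus\Solw$ is diffeomorphic to $U\times\R$ for an open subset $U$ of
$\partial B$.
\end{theorem}

\begin{proof}
With $P$ as in \eqref{eq:P}, the mapping $P_B(x)=P(x)\cap B$, $x\in B$,
satisfies (P1)--(P3). If $x\in B\setminus K$, then
$P_B(x)=K\cap B\neq\emptyset$. If $x\in B\cap K$ and $y\in P(x)$, then the
points of the open segment between $x$ and $y$ that are close to $x$ belong to
$P_B(x)$. Hence $\dom P_B=B\setminus\Solw$, and Theorem~\ref{thm:product}
applies.
\end{proof}

\begin{corollary}\label{cor:top}
Every quasi-convex problem has the following properties.
\begin{description}
\item[\rm(a)] $H^k_c(\Solw)\cong\tilde H^{k-1}\big(C(K,f)\cap\Sp^{n-1}\big)$ for
all $k\geq0$.
\item[\rm(b)] Each component of $\R^n\setminus\Solw$ contains a translate of a
nonempty open cone.
\item[\rm(c)] If $n=3$, then each component of $\R^3\setminus\Solw$ has a free
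fundamental group. In the situation of Theorem~\ref{thm:local}, the same holds
for $B\setminus\Solw$.
\end{description}
\end{corollary}

\begin{proof}
Assertion (a) follows from Theorem~\ref{thm:main} and the two isomorphisms in
(T2). Each component in (b) has the form $h(U_0\times(0,\infty))$, where $U_0$
is a component of $U$. By Theorem~\ref{thm:product}, the set
$h(U_0\times[0,\infty))$ is a neighborhood in $\overline{\R^n}$ of each
direction in $U_0$. Every such neighborhood contains a translate of a nonempty
open cone. Finally, (c) holds because connected open subsets of a $2$-sphere
have free fundamental groups.
\end{proof}

\begin{remark}
The group of a nontrivial smooth knot is not free. Indeed, its abelianization is
$\mathbb Z$, and only the trivial knot has group $\mathbb Z$
\cite[Chapter~4]{Rolfsen}. Thus a line in $\R^3$ with a knot tied in it is never
the weak Pareto solution set of a quasi-convex problem, whatever the number of
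objectives. For semi-strictly quasi-convex objectives, the solution set cannot
even meet a closed ball in a knotted smooth arc spanning the ball. By (b),
neither a parabola nor a pair of parallel lines is a solution set in $\R^2$.
\end{remark}

\subsection{Bounded solution sets}

\begin{corollary}\label{cor:cell}
For a quasi-convex problem, the following are equivalent:
\begin{description}
\item[\rm(a)] $C(K,f)=\{0\}$;
\item[\rm(b)] $\Solw$ is cellular in $\R^n$;
\item[\rm(c)] $\Solw$ is nonempty and bounded;
\item[\rm(d)] $H^0_c(\Solw)\neq0$.
\end{description}
\end{corollary}

\begin{proof}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are clear. Since
$\tilde H^{-1}$ vanishes for nonempty spaces, (d)$\Rightarrow$(a) follows from
Corollary~\ref{cor:top}(a).

Assume (a), so that $U=\Sp^{n-1}$. For $j\geq1$, put
\[
\Sigma_j=h(\Sp^{n-1}\times\{j\}),\qquad D_j=h(\Sp^{n-1}\times(0,j)),\qquad
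N_j=\R^n\setminus D_j .
\]
The set $D_j$ is open and unbounded. The set $D_j\cup\Sigma_j$ is closed in
$\R^n$, being the trace of the compact set $h(\Sp^{n-1}\times[0,j])$. If
$n\geq2$, then $D_j$ is also connected, so it is the unbounded component of
$\R^n\setminus\Sigma_j$. By the generalized Schoenflies theorem, $N_j$ is
homeomorphic to a closed ball. If $n=1$, then $D_j$ consists of two half-lines
with disjoint closures, and $N_j$ is a segment. In both cases,
$N_{j+1}\subseteq\R^n\setminus(D_j\cup\Sigma_j)\subseteq\inte N_j$ and
$\bigcap_jN_j=\Solw$.
\end{proof}

The implication (a)$\Rightarrow$(c) is an existence result of the type found in
\cite{FB,FBV}; our point here is (b). A bounded component of a closed subset of
$\R^n$ lies in a compact relatively open subset, so its presence implies (d).
In this way, \cite[Theorem~6.1]{HKKS} is contained in the case $k=0$ of
Corollary~\ref{cor:top}(a).

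Cellularity cannot be replaced by contractibility, even for linear objectives.

\begin{example}
Let $A$ be the closure of the graph of $\sin(1/\alpha)$, $0<\alpha\leq\pi/2$.
Let $K\subseteq\R^3$ be the convex hull of the compact set
\[
A'=\{(-\cos\alpha,-\sin\alpha,z):(\alpha,z)\in A\},
\]
and let $f(x)=(x_1,x_2)$. The weakly minimal points of $f(K)$ form a quarter of
a circle, and each of them is an extreme point of $f(K)$. The vertical sections
of $A$ are convex. Hence $\Solw=A'$, which is not path-connected.
\end{example}

\subsection{Problems governed by convex functions}

If $f_i$ is convex, then all its nonempty level sets have the same recession
cone $R_i$ \cite[Theorem~8.7]{Rock}. Theorem~\ref{thm:main} then takes the
following form, which extends the compactness criterion of Deng \cite{Deng}.

\begin{corollary}
If $f_1,\dots,f_m$ are convex, then $\R^n\setminus\Solw$ is diffeomorphic to
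$\R^n\setminus(R_1\cup\dots\cup R_m)$.
\end{corollary}

\begin{example}
In the last example of \cite{HKKS}, one has $K=\R^2_+$, $f_1=x_1^2-x_2$ and
$f_2=x_2^2-x_1$. The cones $R_1$ and $R_2$ are the two nonnegative half-axes,
and $\Solw$ is a branch of the hyperbola $4x_1x_2=1$. Both complements consist
of two copies of the plane.
\end{example}

\section{Application to the solution mapping of the max-scalarization}
\label{sec:theta}

In this section, the quasi-convex functions $f_i$ are continuous and nonnegative
on $K$, as in \cite[Theorem~6.1]{HKKS}. Nonnegativity can always be arranged by
passing to $e^{f_i}$, which changes neither $\Solw$ nor $C(K,f)$. Let
$\Delta=\{\xi\in\R^m_+:\sum_i\xi_i=1\}$. For $\xi\in\R^m_+$ and $x\in K$, put
\[
f^\xi(x)=\max_i\xi_if_i(x),\qquad v(\xi)=\inf_{x\in K}f^\xi(x).
\]
The function $v$ is finite, nonnegative, positively homogeneous and
non-decreasing. Following \cite{Warburton,HKKS}, we define, for $\xi\in\Delta$,
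\[
\Theta_2(\xi)=\{x\in K:f^\xi(x)=v(\xi)\},\qquad
\Ot=\{\xi\in\dom\Theta_2:\Theta_2(\xi)\text{ is bounded}\}.
\]
We also need the mapping $R:\Delta\rightrightarrows\R^n$ given by
\[
R(\xi)=\bigcap_{y\in K}[f^\xi\leq f^\xi(y)]^\infty .
\]
Its values are closed convex cones. Its graph is closed, since $d\in R(\xi)$
means that $d\in K^\infty$ and $f^\xi(y+td)\leq f^\xi(y)$ for all $y\in K$ and
$t\geq0$.

\subsection{The weights having nonempty bounded solution sets}

For $a\in[0,\infty]^m$, with the convention $0\cdot\infty=0$, let
\[
F(a)=\{\xi\in\Delta:\xi_ia_i\leq v(\xi)\text{ for all } i\}.
\]

\begin{lemma}\label{lm:star}
If $f(y)<a$ for some $y\in K$, then $F(a)$ is empty. Otherwise, $F(a)$ is
nonempty and star-shaped.
\end{lemma}

\begin{proof}
Suppose that $f(y)<a$ and $\xi\in\Delta$. There is an index $i$ with $\xi_i>0$
and $f^\xi(y)=\xi_if_i(y)$. Then $v(\xi)<\xi_ia_i$, so $\xi\notin F(a)$.

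Now suppose that there is no such $y$. Put $c(\xi)=\max_i\xi_ia_i$. The set
$F(a)$ is the intersection of $\Delta$ with the cone
$\hat F=\{\xi\in\R^m_+:c(\xi)\leq v(\xi)\}$.

If $a_j=0$ for some $j$, then the unit vector $e^j$ belongs to $\hat F$. Adding
a positive multiple of $e^j$ does not change $c$ and does not decrease $v$.
Hence $F(a)$ is star-shaped with respect to $e^j$.

If $a>0$, put $\eta_i=1/a_i$, with $1/\infty=0$. For every $y\in K$, some $i$
satisfies $a_i\leq f_i(y)$. Therefore $\eta\neq0$ and $c(\eta)=1\leq v(\eta)$,
so $\eta\in\hat F$. Let $\xi\in F(a)$. Then $0<c(\xi)<\infty$ and
$\xi\leq c(\xi)\eta$. Each point $\zeta$ of the segment from $\xi$ to
$c(\xi)\eta$ satisfies
\[
c(\zeta)\leq c(\xi)\leq v(\xi)\leq v(\zeta).
\]
Hence $F(a)$ is star-shaped with respect to $\eta/\sum_i\eta_i$.
\end{proof}

For $x\in K$, we have $\Theta_2^{-1}(x)=F(f(x))$. Thus the lemma contains the
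identity $\Theta_2(\Delta)=\Solw$ of \cite[Theorem~5.1]{HKKS}, and it shows that
the nonempty inverse images of $\Theta_2$ are star-shaped. The next lemma gives
the corresponding facts at infinity.

\begin{lemma}\label{lm:R}
The mapping $R$ has the following properties.
\begin{description}
\item[\rm(a)] $R(\Delta)=C(K,f)$, and $R^{-1}(d)$ is star-shaped for every
$d\in C(K,f)$.
\item[\rm(b)] If $\Theta_2(\xi)\neq\emptyset$, then
$R(\xi)=\Theta_2(\xi)^\infty$. If $R(\xi)$ is a linear subspace, then
$\Theta_2(\xi)\neq\emptyset$. In particular, $R(\xi)=\{0\}$ if and only if
$\xi\in\Ot$.
\end{description}
\end{lemma}

\begin{proof}
(a) For $d\in\R^n$, let $a_i(d)\in[0,\infty]$ be the infimum of those $\lambda$
for which $[f_i\leq\lambda]$ is nonempty and has $d$ in its recession cone. This
is the quasi-convex asymptotic function of \cite{HLM}. If $y\in K$ and
$\lambda\geq f_i(y)$, then
\begin{equation}\label{eq:a}
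d\in[f_i\leq\lambda]^\infty\iff a_i(d)\leq\lambda .
\end{equation}
Indeed, if $a_i(d)\leq\lambda$, then $y+\R_+d$ lies in $[f_i\leq\lambda']$ for
every $\lambda'>\lambda$, and hence in $[f_i\leq\lambda]$. The other implication
is trivial.

By \eqref{eq:C} and \eqref{eq:a}, $d\in C(K,f)$ if and only if no $y\in K$
satisfies $f(y)<a(d)$. Moreover,
\[
[f^\xi\leq f^\xi(y)]=\bigcap_{i:\,\xi_i>0}[f_i\leq f^\xi(y)/\xi_i],
\]
and all these sets contain $y$. So \eqref{eq:a} also gives $R^{-1}(d)=F(a(d))$.
It remains to apply Lemma~\ref{lm:star}.

(b) The sets $A_y=[f^\xi\leq f^\xi(y)]$, $y\in K$, are totally ordered by
inclusion, and their intersection is $\Theta_2(\xi)$. If this intersection is
nonempty, then it is the smallest of them, which proves the first claim. Suppose
that $R(\xi)$ is a subspace $L$. Each $A_y$ is invariant under translations by
$L$, so the sets $A_y\cap L^\perp$ are nonempty. Their recession cones are
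totally ordered and have intersection $\{0\}$. By compactness of the unit
sphere, one of these cones is $\{0\}$. Thus one of the sets $A_y\cap L^\perp$ is
compact, and the intersection of all of them is nonempty.
\end{proof}

\begin{theorem}\label{thm:weights}
The set $\Ot$ is open in $\Delta$, and the following statements hold for all
$k\geq0$.
\begin{description}
\item[\rm(a)] If no value of $\Theta_2$ contains a line, then
\[
H^k_c(\Solw)\cong H^k_c(\Ot).
\]
\item[\rm(b)] If $\Theta_2$ has bounded values, then also
$H^k(\Solw)\cong H^k(\dom\Theta_2)$, and $\Theta_2$ induces a bijection between
the components of $\dom\Theta_2$ and those of $\Solw$.
\end{description}
\end{theorem}

\begin{proof}
Put $E=\Delta\setminus\Ot$ and $W=C(K,f)\cap\Sp^{n-1}$. By Lemma~\ref{lm:R}, the
two projections of the compact set
\[
\Gamma=\{(\xi,d)\in\Delta\times\Sp^{n-1}:d\in R(\xi)\}
\]
are $E$ and $W$. In particular, $E$ is closed.

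(a) The fibers of $\Gamma\to W$ are star-shaped. Let $\xi\in E$. By
Lemma~\ref{lm:R}(b) and the assumption, the convex cone $R(\xi)$ is not a
subspace. So it contains a unit vector $d_0$ with $-d_0\notin R(\xi)$. The
normalized segments towards $d_0$ contract $R(\xi)\cap\Sp^{n-1}$ to a point.
Hence the fibers of $\Gamma\to E$ are contractible as well. Using
Corollary~\ref{cor:top}(a), then (T3) twice, and then (T1), we obtain
\[
H^k_c(\Solw)\cong\tilde H^{k-1}(W)\cong\tilde H^{k-1}(\Gamma)\cong
\tilde H^{k-1}(E)\cong H^k_c(\Ot).
\]

(b) By continuity, $\graph\Theta_2$ is closed in $\Delta\times\R^n$. Its
projection onto $\Solw$ is proper, since $\Delta$ is compact, and it has
star-shaped fibers by Lemma~\ref{lm:star}. Its projection onto
$\dom\Theta_2=\Ot$ has convex fibers. We claim that this projection is proper
too. Otherwise, there are $\xi^l\to\xi\in\Ot$ and $x^l\in\Theta_2(\xi^l)$ with
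$\|x^l\|\to\infty$ and $x^l/\|x^l\|\to d$. For $y\in K$, $t\geq0$ and large $l$,
quasi-convexity gives
\[
f^{\xi^l}\big(y+t(x^l-y)/\|x^l\|\big)\leq f^{\xi^l}(y).
\]
In the limit, we get $d\in R(\xi)=\{0\}$, which is impossible. The isomorphism
now follows from (T3). Both projections are closed surjections with connected
fibers, so they induce bijections between the sets of components.
\end{proof}

\begin{remark}
The assumption in (a) holds if $K$ contains no line, or if the objectives are
strictly quasi-convex. It cannot be dropped. For a constant objective on $K=\R$,
one has $\Ot=\emptyset$, whereas $H^1_c(\Solw)=\mathbb Z$.
\end{remark}

\subsection{Problems with a prescribed domain}

A function is \emph{strictly} quasi-convex if, on each open segment, it is
smaller than the larger of its values at the two distinct end points. For such
objectives, $\Theta_2$ is single-valued on its domain, so $\dom\Theta_2=\Ot$ is
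open; compare \cite[Lemma~6.2]{HKKS}. We show that openness is the only
restriction on this domain.

\begin{theorem}\label{thm:realize}
Let $E$ be any closed subset of $\Delta$. On the closed convex set
\[
K=\{x\in\R^m_+:x_i(x_1+\dots+x_m)\geq1,\ i=1,\dots,m\},
\]
there are positive, smooth, strictly quasi-convex functions $f_1,\dots,f_m$ such
that
\[
\dom\Theta_2=\Ot=\Delta\setminus E\qquad\text{and}\qquad
C(K,f)=\{0\}\cup\R_+E.
\]
\end{theorem}

\begin{proof}
Consider the compact convex set
\[
T=\{(u,t)\in\Delta\times[0,1]:t^2\leq u_i,\ i=1,\dots,m\}
\]
and its dense convex subset $T_+=T\cap\{t>0\}$. With $\sigma=x_1+\dots+x_m$, the
projective mapping $x\mapsto(u,t)=(x/\sigma,1/\sigma)$ is a bijection from $K$
onto $T_+$. This mapping and its inverse $(u,t)\mapsto u/t$ send segments to
segments. In particular, $K$ is convex.

Choose a smooth function $g:\R^m\to[0,\infty)$ whose zero set is $E$
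\cite[Chapter~2]{Lee}. After multiplying $g$ by a small positive number, the
function $\|u\|^2+t^2-tg(u)$ has a positive definite Hessian on
$\Delta\times[0,1]$. Let $\ell$ be a Lipschitz constant of this function in $u$
on that set, for the norm $\|\cdot\|_1$. Choose $N$ so large that
\[
\psi(u,t)=N+\|u\|^2+t^2-tg(u)\geq2\ell+2\quad\text{on }\Delta\times[0,1],
\]
and define
\[
f_i(x)=\psi(u,t)/u_i,\qquad i=1,\dots,m.
\]
These functions are positive and smooth on $K$. They are strictly quasi-convex,
because $\psi-\lambda u_i$ is strictly convex for every $\lambda$.

Fix $\xi\in\Delta$. We have $f^\xi(x)=G(u,t)$, where
\[
G(u,t)=\psi(u,t)\,\mu(u),\qquad \mu(u)=\max_{i:\,\xi_i>0}\xi_i/u_i .
\]
The function $G:T\to(0,\infty]$ is continuous, so $v(\xi)=\min_TG$. Also,
$G(\xi,0)=\psi(\xi,0)$. If $\mu(u)$ is finite, then $\xi_i\leq\mu(u)u_i$ for all
$i$. Hence $\mu(u)\geq1$ and
\[
\tfrac12\|u-\xi\|_1=\sum_i\max\{\xi_i-u_i,0\}\leq\mu(u)-1 .
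\]
It follows that, everywhere on $T$,
\begin{equation}\label{eq:G}
G(u,t)\geq\psi(u,t)+(\ell+1)\|u-\xi\|_1
\geq\psi(\xi,0)+t^2-tg(\xi)+\|u-\xi\|_1 .
\end{equation}

If $\xi\in E$, then $g(\xi)=0$. By \eqref{eq:G}, the only minimizer of $G$ on
$T$ is $(\xi,0)$, which is not in $T_+$. Thus $\Theta_2(\xi)=\emptyset$.

If $\xi\notin E$, put $u^t=(1-mt^2)\xi+t^2(1,\dots,1)$. For small $t>0$, we have
$(u^t,t)\in T$ and
\[
G(u^t,t)\leq\frac{\psi(u^t,t)}{1-mt^2}
=\psi(\xi,0)-tg(\xi)+O(t^2)<\psi(\xi,0).
\]
On the other hand, \eqref{eq:G} gives $G\geq\psi(\xi,0)$ on $T\setminus T_+$. So
the minimum of $G$ is attained in $T_+$, and $\Theta_2(\xi)$ is nonempty. It is
a single point by strict quasi-convexity. This proves that
$\dom\Theta_2=\Ot=\Delta\setminus E$.

Finally, Lemma~\ref{lm:R}(b) shows that $R(\xi)\neq\{0\}$ exactly when
$\xi\in E$. Note that $R(\xi)\subseteq K^\infty\subseteq\R^m_+$. Let $\xi\in E$
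and $d\in R(\xi)\cap\Delta$. For $y\in K$, the image of $y+rd$ in $T$ tends to
$(d,0)$ as $r\to\infty$, so $G(d,0)\leq f^\xi(y)$. Hence $(d,0)$ minimizes $G$,
and $d=\xi$. Therefore $R(\xi)=\R_+\xi$, and the formula for $C(K,f)$ follows
from Lemma~\ref{lm:R}(a).
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:realize} give the classification
announced in the introduction.

\begin{corollary}\label{cor:class}
For a nonempty smooth manifold $D$, the following are equivalent:
\begin{description}
\item[\rm(a)] $D$ is diffeomorphic to $\R^n\setminus\Solw$ for a quasi-convex
problem in the sense of Section~\ref{sec:vop}, with any number of objectives;
\item[\rm(b)] the same holds for a problem with $n$ smooth strictly quasi-convex
objectives;
\item[\rm(c)] $D$ is diffeomorphic to $U\times\R$ for an open set
$U\subseteq\Sp^{n-1}$.
\end{description}
If $D$ is disconnected, then the number $n$ of objectives in {\rm(b)} cannot be
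reduced.
\end{corollary}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem~\ref{thm:main}. Assume
(c). As $U\neq\emptyset$, a M\"obius transformation of the sphere (a reflection
or the identity if $n=1$) moves the compact set $W=\Sp^{n-1}\setminus U$ into
$\R^n_+$. So we may assume that $W\subseteq\R^n_+$. Apply
Theorem~\ref{thm:realize} with $m=n$ and $E=\Delta\cap\R_+W$. Then
$\Sp^{n-1}\setminus C(K,f)=U$, and Theorem~\ref{thm:main} gives (b).

Suppose that $D$ is disconnected and arises from $m$ continuous strictly
quasi-convex objectives, which we may take positive. By (T2) and
Theorem~\ref{thm:weights}(a), we have $H^{n-1}_c(\Ot)\cong\tilde H_0(D)\neq0$.
Since $\Ot$ has dimension at most $m-1$, this forces $m\geq n$.
\end{proof}

\begin{example}
Take $m=2$ in Theorem~\ref{thm:realize}, and let $E$ be a Cantor set. By
Theorem~\ref{thm:weights}(b), we obtain a smooth strictly quasi-convex
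bicriteria problem in the plane whose solution set has infinitely many
components. If $m=3$ and $E$ consists of $r$ points in the relative interior of
$\Delta$, then the solution set is connected and
$H^1(\Solw)\cong\mathbb Z^r$.
\end{example}

\section*{Perspectives and future work}

We have classified the complements of weak Pareto solution sets, but not the
pairs $(\R^n,\Solw)$ up to homeomorphism. It would be interesting to know to
what extent $\dom\Theta_2$ and $n$ determine this pair for strictly quasi-convex
objectives. Another question is whether knotted solution sets can occur for
monotone vector variational inequalities. Condition (P3) came from comparing
objective values, and it has no evident counterpart in that setting.

\end{document}
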